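# On the Nash Equilibrium of the Linear-Demand Spectrum Pricing Game with Capacity Constraints: A One-Variable Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cognitive radio network, primary users with limited spare spectrum compete in price for secondary users. Xu, Lui and Chiu showed that this game has a unique Nash Equilibrium under strict capacity constraints, and gave a finite search that finds it. We give a short, self-contained proof of both results in their model, which has linear demand with a common substitution parameter, imperfect substitutes, positive capacities and positive prices. One identity reduces the equilibrium conditions to a monotone equation in the total demand. This gives a unique pure-strategy equilibrium whenever the demands at zero prices are nonnegative. Without that assumption, it gives at most one equilibrium and an exact criterion for existence. The search turns out to be Newton's method for the same equation, and sorting the primary users yields the root in closed form.

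## 1. Introduction

Dynamic spectrum sharing allows licensed (primary) users to lease idle bandwidth to unlicensed (secondary) users. When several primary users serve one area, they play a Bertrand pricing game. Niyato and Hossain [2] studied this game without capacity limits, and Jia and Zhang [3] treated two sellers with limited capacities. Xu, Lui and Chiu [1] allowed any number of sellers. Their main result is that the game with strict (*type-I*) constraints has a unique Nash Equilibrium (*NE*), which an iterative search computes [1, Theorems 1 and 2].

The proof in [1] revolves around the set of sellers whose capacities bind. Existence rests on four lemmas, which involve cofactor signs and the nonnegativity of inverse Stieltjes matrices. Uniqueness is a separate argument that compares two candidate sets by splitting the sellers into four classes.

We address two questions: a) can the theorem be proved without first identifying the constrained sellers? b) can those sellers then be read off from the data? Both answers are yes, because the total demand determines each seller's equilibrium quantity whether or not its capacity binds. Reduction to an aggregate is a classical device [4, 5], and [1] itself applies it to a second model with smooth penalties (*type-II*). Our observation is that it also handles the kink of the type-I model, once the best response is written as

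$$\text{demand}=\min\{\text{capacity},\ \text{own-price slope}\times\text{price}\}.$$

Within the market model of [1], recalled in Section 2, we contribute the following.

- We prove existence and uniqueness together, for nonnegative demand intercepts, from the intermediate value theorem. For arbitrary intercepts, we determine exactly when the *NE* exists.
- We deduce the correctness of the search of [1] from one scalar inequality, and obtain a closed formula for its output.
- We recover the type-II uniqueness theorem of [1], under its nonnegative-demand hypothesis, from the same identity.

Section 2 sets up the game and Section 3 proves the main results. Section 4 treats the type-II model and Section 5 works an example. Section 6 discusses earlier work and Section 7 concludes. Two short lemmas are proved in the Appendix. No proof relies on a cited result.

## 2. System Model

This section describes the demand of the secondary users and the payoffs of the primary users (PUs), following [1].

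### 2.1. Secondary Users

Let $\mathcal N=\{1,\dots,N\}$ be the set of PUs. PU $i$ charges the price $p_i$ and faces the demand $q_i$. Throughout the paper, the market parameters satisfy $\alpha_i>0$ and $\beta_i>\mu>0$. The inverse demand is $p_i=\alpha_i-\beta_iq_i-\mu\sum_{j\ne i}q_j$. With $d_i=\beta_i-\mu>0$, it becomes

$$p_i=\alpha_i-d_iq_i-\mu Z,\qquad Z=\sum_{j}q_j. \tag{1}$$

In matrix form this is $\mathbf p=\boldsymbol\alpha-\mathbf T\mathbf q$, where $\mathbf T$ has diagonal entries $\beta_i$ and all other entries $\mu$.

**Lemma 1.** *$\mathbf T$ is invertible, and $b_i:=(\mathbf T^{-1})_{ii}>0$ for every $i$.*

**Proof:** See the Appendix. ∎

Thus Eqn. (1) is a bijection between price vectors and demand vectors in $\mathbb R^N$. We write its inverse as

$$q_i=a_i-b_ip_i+\sum_{j\ne i}c_{ij}p_j. \tag{2}$$

The *intercept* $a_i$ is the demand at $\mathbf p=\mathbf 0$. We need no information about the $c_{ij}$. From now on, $\mathbf p$, $\mathbf q$ and $Z$ are always linked by Eqn. (1).

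### 2.2. Primary Users and Bertrand Game Model

PU $i$ has a capacity $k_i>0$, written $q_i^a$ in [1], and chooses a price $p_i>0$. Its payoff takes one of two forms.

- **Type-I:** $\pi_i=p_i\min\{q_i,k_i\}$.
- **Type-II:** up to an additive constant, $\pi_i=p_iq_i+\theta\log(k_i-q_i)$ if $q_i<k_i$, and $\pi_i=-\infty$ otherwise. Here $\theta>0$.

An *NE* is a vector of positive prices, each of which maximizes its owner's payoff given the others. As in [1], Eqn. (2) applies at all prices, and unserved demand is not passed on to other sellers.

## 3. Noncooperative Game with Type-I Capacity Constraints

We first characterize the best response of one PU. We then solve the game, and finally analyze the search.

### 3.1. Best Response

**Lemma 2.** *In the type-I game, a price $p_i>0$ is a best response to the other prices if and only if*

$$q_i=\min\{k_i,\ b_ip_i\}. \tag{3}$$

**Proof:** See the Appendix. ∎

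### 3.2. Static Oligopoly Game

For real $z$, define

$$w_i=\frac{b_i}{1+b_id_i},\qquad g_i(z)=w_i(\alpha_i-\mu z),\qquad F(z)=\sum_{i}\min\{k_i,\ g_i(z)\}.$$

Since $F$ is continuous and nonincreasing, $z-F(z)$ increases strictly and continuously from $-\infty$ to $+\infty$. Hence $z=F(z)$ has exactly one root $Z^*$. Put

$$q_i^*=\min\{k_i,\ g_i(Z^*)\},\qquad p_i^*=\alpha_i-d_iq_i^*-\mu Z^*. \tag{4}$$

**Theorem 1.** *If $a_i\ge0$ for all $i$, then the type-I game of Section 2 has exactly one NE, namely $\mathbf p^*$. For arbitrary intercepts, $\mathbf p^*$ is the unique NE if $\mu Z^*<\min_i\alpha_i$, and there is no NE otherwise.*

**Proof:** By Eqn. (1), every $\mathbf p\in\mathbb R^N$ satisfies

$$b_ip_i-q_i=(1+b_id_i)\,\big(g_i(Z)-q_i\big). \tag{5}$$

Eqn. (3) says that $k_i-q_i$ and $b_ip_i-q_i$ are nonnegative and at least one is zero. By Eqn. (5), it is therefore equivalent to

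$$q_i=\min\{k_i,\ g_i(Z)\}. \tag{6}$$

If Eqn. (6) holds for all $i$, summing gives $Z=F(Z)$, so $Z=Z^*$ and $\mathbf q=\mathbf q^*$. Conversely, $\mathbf q^*$ has sum $F(Z^*)=Z^*$, so it satisfies Eqn. (6). By Lemma 2, $\mathbf p^*$ is the unique *NE* if its entries are positive, and there is no *NE* otherwise.

Since $k_i>0$, Eqns. (3) and (6) show that $p_i^*$, $q_i^*$ and $\alpha_i-\mu Z^*$ have the same sign. This proves the second assertion.

Now let all $a_i\ge0$ and put $S=\sum_ia_i$. At $\mathbf p=\mathbf 0$, Eqn. (1) reads $\alpha_i-\mu S=d_ia_i$. In particular, the $a_i$ are not all zero. As $w_id_i<1$, we get

$$F(S)\le\sum_iw_id_ia_i<S.$$

Hence $Z^*<S$, and $\alpha_i-\mu Z^*>d_ia_i\ge0$ for every $i$. ∎

Theorem 2 of [1] does not list its hypotheses, but Section 2.2 of that paper arranges for positive intercepts. Some such condition is necessary. For example, take $N=2$, $\mu=1$, $\beta_1=\beta_2=2$, $\boldsymbol\alpha=(10,1)$ and $k_1=k_2=4$. Then $w_1=w_2=2/5$ and $\mu Z^*=22/9>\alpha_2$, so no *NE* exists. Theorem 1 covers every market of Section 2 in which the conclusion of [1] holds.

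### 3.3. Searching for the Equilibrium

Existence and uniqueness are now established. It remains to show that the search of [1] finds $\mathbf p^*$. For $M\subseteq\mathcal N$, consider the linear system

$$q_i=k_i\quad(i\in M),\qquad q_i=b_ip_i\quad(i\notin M), \tag{7}$$

which is written $\mathbf Q(M)\mathbf p=\mathbf a(M)$ in [1]. The search starts from $M_0=\emptyset$. At step $t$ it solves Eqn. (7) with $M=M_t$. It then lets $M_{t+1}$ be the set of PUs whose unconstrained optimal demand exceeds their capacity:

$$\tfrac12\Big(a_i+\sum_{j\ne i}c_{ij}p_j\Big)>k_i. \tag{8}$$

**Theorem 2.** *In the market of Section 2, Eqn. (7) has a unique solution for every $M$. The sets $M_t$ are nondecreasing, and $M_{t+1}=M_t$ for some $t\le N$. The solution at that step is $\mathbf p^*$, which is the NE whenever one exists.*

**Proof:** By Eqn. (5), the equations for $i\notin M$ are equivalent to $q_i=g_i(Z)$. Summing as before, Eqn. (7) has exactly one solution, whose total demand is the fixed point $Z_M$ of

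$$F_M(z)=\sum_{i\in M}k_i+\sum_{i\notin M}g_i(z).$$

By Eqn. (2), the test (8) is $q_i+b_ip_i>2k_i$. At this solution it is equivalent to $g_i(Z_M)>k_i$. Indeed, for $i\notin M$ we have $q_i=b_ip_i=g_i(Z_M)$, and for $i\in M$ we apply Eqn. (5) with $q_i=k_i$.

Writing $z_t=Z_{M_t}$, we thus have $M_{t+1}=\{i: g_i(z_t)>k_i\}$. Since $F\le F_M$ for every $M$,

$$F_{M_{t+1}}(z_t)=F(z_t)\le F_{M_t}(z_t)=z_t. \tag{9}$$

The function $F_{M_{t+1}}$ is nonincreasing, so its fixed point satisfies $z_{t+1}\le z_t$. Each $g_i$ is decreasing, so $M_{t+1}\subseteq M_{t+2}$. As $M_0$ is empty, the whole sequence is nested, and $M_{t+1}=M_t$ for some $t\le N$. At that step Eqn. (9) is an equality, which gives $z_t=Z^*$ and $\mathbf q=\mathbf q^*$. ∎

Each step replaces $F$ by an affine piece that is active at the current point. The search is therefore Newton's method for $z=F(z)$. The iteration can also be avoided altogether.

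**Corollary 1.** *Number the PUs so that $\tau_i=\alpha_i-k_i/w_i$ is nonincreasing in $i$. Then*

$$Z^*=\min_{0\le m\le N}\ \frac{\sum_{i\le m}k_i+\sum_{i>m}w_i\alpha_i}{1+\mu\sum_{i>m}w_i}. \tag{10}$$

**Proof:** The fraction is $Z_M$ for $M=\{1,\dots,m\}$. For every $M$ we have $Z^*=F(Z^*)\le F_M(Z^*)$, so $Z^*\le Z_M$. Equality holds for $M=\{i:g_i(Z^*)>k_i\}=\{i:\tau_i>\mu Z^*\}$, which is an initial segment. ∎

Once the slopes $b_i$ are known, sorting and partial sums compute $\mathbf p^*$ in $O(N\log N)$ operations.

## 4. Noncooperative Game with Type-II Capacity Constraints

For the type-II model, the reduction to $Z$ is already in [1, Section 4.2]. Eqn. (5) lets us carry it out without solving quadratic equations or differentiating their roots.

The map $x\mapsto x+\theta w_i/(k_i-x)$ is a continuous increasing bijection from $(-\infty,k_i)$ onto $\mathbb R$. Let $h_i(z)$ be the preimage of $g_i(z)$. Each $h_i$ is continuous and decreasing, so $z=\sum_ih_i(z)$ has exactly one root $\hat Z$.

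**Theorem 3** ([1, Theorem 3]). *If $k_i(\alpha_i-\mu\hat Z)\ge\theta$ for all $i$, then the type-II game of Section 2 has exactly one NE.*

**Proof:** The payoff of PU $i$ is finite exactly on a nonempty open interval of positive prices, where it is smooth and concave. So $p_i>0$ is a best response if and only if

$$q_i<k_i\quad\text{and}\quad b_ip_i-q_i=\frac{\theta b_i}{k_i-q_i}. \tag{11}$$

By Eqn. (5), this is equivalent to $q_i=h_i(Z)$. Summing shows that this system has the single solution $q_i=h_i(\hat Z)$, $i\in\mathcal N$. The hypothesis says $g_i(\hat Z)\ge\theta w_i/k_i$, that is, $q_i\ge0$. Eqn. (11) then gives $p_i>0$. ∎

## 5. Numerical Example

We illustrate the type-I results on the market used in [1, Section 5]:

$$q_1=30-2p_1+1.5p_2,\qquad q_2=30-4p_2+1.5p_1.$$

Here $\mu=6/23$, $(d_1,d_2)=(10,2)/23$ and $\boldsymbol\alpha=(660,420)/23$. Hence

$$g_1(z)=\frac{1320-12z}{43},\qquad g_2(z)=\frac{1680-24z}{31}.$$

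With capacities $(k_1,k_2)=(10,24)$, the search runs as follows.

| $t$ | $M_t$ | $z_t$ | $g_1(z_t)$ | $g_2(z_t)$ |
|---|---|---|---|---|
| 0 | $\emptyset$ | 41.34 | 19.16 | 22.18 |
| 1 | $\{1\}$ | 36.18 | 20.60 | 26.18 |
| 2 | $\{1,2\}$ | 34 | 21.21 | 27.87 |

The first row reproduces the unconstrained demands reported in [1]. Capping the first PU lowers the total demand, which pushes the second PU over its capacity. The search stops at $Z^*=34$, and Eqn. (4) gives $\mathbf p^*=(356,168)/23$. Substituting these prices returns the demands $(10,24)$.

## 6. Related Work

The closest work is [1], to which the model, the uniqueness theorem and the search are due. It builds on [2, 3]. Later spectrum markets with limited supply appear in [6, 7]. We know of no other published proof of the $N$-seller type-I theorem, and our comparison is with the arXiv version of [1].

Of the matrix arguments in [1], we keep only the one-line check that $\mathbf T$ is positive definite. The cofactor signs, the definiteness of $\mathbf Q(M)$, the Stieltjes property and the four-class comparison are not needed. That comparison ends by choosing a seller from each of the two differences of the candidate sets, so as written it omits the case of nested sets. No such case arises in Theorem 1. Lemma 2 is a reformulation of the best response rule of [1, 3].

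Expressing each player's action through the aggregate goes back to Selten [4] and to the proof by Szidarovszky and Yakowitz [5] of existence and uniqueness of the Cournot equilibrium. Anderson, Erkal and Piccinin [8] give a modern account that includes price competition. Fixing bounded variables iteratively is standard in resource allocation [9], and sorting breakpoints is familiar from water-filling. We claim none of these techniques, only their application to this game through Eqns. (3) and (5).

Two general theories offer other routes. The first is diagonal dominance [10], recently applied to linear pricing games without capacities by Chen, Jiang and Jasin [11]. A contraction proof along these lines must extract the bound $\sum_{j\ne i}|c_{ij}|<b_i$ from the entries of $\mathbf T^{-1}$ and then invoke Banach's theorem. It produces the *NE* as a limit and leaves the finite search to a separate argument. The second route views Eqn. (3) as a linear complementarity problem with a positive definite matrix and cites the unique solvability of such problems [12]. That theorem carries the main burden, and positivity of the prices must still be checked. Our proof needs neither theory, and it gives the equilibrium explicitly.

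## 7. Conclusion

In the linear-demand spectrum market of [1], the type-I equilibrium conditions reduce to the monotone equation $z=F(z)$. This equation gives a unique *NE* for nonnegative intercepts, an exact existence criterion in general, the correctness of the search, and a closed formula. The reduction relies on the common substitution parameter $\mu$. Markets with pair-dependent substitution, or with unserved demand passed on to rivals, are outside its scope.

## Appendix

**Lemma 1.** *$\mathbf T$ is invertible, and $b_i=(\mathbf T^{-1})_{ii}>0$ for every $i$.*

**Proof:** For $\mathbf x\ne\mathbf 0$ we have $\mathbf x^{\top}\mathbf T\mathbf x=\sum_id_ix_i^2+\mu(\sum_ix_i)^2>0$. So the symmetric matrix $\mathbf T$ is positive definite. Its inverse is then positive definite and has a positive diagonal. ∎

**Lemma 2.** *In the type-I game, a price $p_i>0$ is a best response to the other prices if and only if $q_i=\min\{k_i,b_ip_i\}$.*

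**Proof:** At an alternative price $x>0$, PU $i$ earns

$$\min\big\{k_ix,\ \ x\,(q_i-b_i(x-p_i))\big\}.$$

This is a minimum of two concave functions, hence concave. So $p_i$ is optimal exactly when the left slope at $p_i$ is nonnegative and the right slope is nonpositive.

- If $q_i>k_i$, both slopes equal $k_i>0$, and $p_i$ is not optimal.
- If $q_i<k_i$, both equal $q_i-b_ip_i$, and $p_i$ is optimal exactly when $q_i=b_ip_i$.
- If $q_i=k_i$, the left slope is $k_i$ and the right slope is $k_i-b_ip_i$, so $p_i$ is optimal exactly when $k_i\le b_ip_i$.

In each case, optimality is equivalent to $q_i=\min\{k_i,b_ip_i\}$. ∎
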